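\documentclass[aps,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RA}{\mathcal{R}_A}
\newcommand{\RG}{\mathcal{R}_G}
\newcommand{\RW}{\mathcal{R}_W}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vone}{\bm{1}}
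\newcommand{\vrho}{\bm{\rho}}
\newcommand{\Dk}{D_{\bm{\kappa}}}

\begin{document}

\title{Fully Tuned Distributed ADMM and the Square Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For quadratic consensus over a graph, distributed ADMM with one well chosen
penalty is faster than Gradient Descent by a square root, as conjectured and
later proved by Fran\c ca and Bento. The algorithm, however, has two penalties
per edge. We ask how much its asymptotic rate improves when all of them are
optimized, with no restriction on their size or precision. On two-dimensional
tori and on barbell graphs we prove that the gain is at most polylogarithmic.
On the cycle the optimal rate is at most $1/3$, whatever the length. This
determines the optimal exponent for the three graphs on which the conjecture
was tested. More generally, if no edge is close to being a bridge, the gain is
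bounded by a power of the effective rank of the Green's function. A power is
necessary: we construct weighted planar graphs of this kind on which Gradient
Descent is polynomially slow while ADMM has a constant rate.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\G=(\V,\E)$ be a connected simple graph with edge weights $q_e>0$, and
let
\begin{equation}
\label{eq:problem}
f(\vz)=\frac12\sum_{e=(i,j)\in\E}q_e(z_i-z_j)^2=\frac12\vz^\top L\vz .
\end{equation}
When used to minimize $f$, \emph{Gradient Descent} (GD) and the distributed
over-relaxed \emph{Alternating Direction Method of Multipliers} (ADMM) are
linear iterations. The \emph{convergence rate} $\tau$ of either one is the
largest modulus of an eigenvalue of its iteration matrix, once the eigenvalue
$1$ of the constant vector is removed. We write $\tau_G^\star$ and
$\tau_A^\star$ for the infima of these rates over all parameters, and define
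the \emph{relaxation times}
\begin{equation}
\RG=(1-\tau_G^\star)^{-1},\qquad \RA=(1-\tau_A^\star)^{-1}.
\end{equation}

Fran\c ca and Bento \cite{FB1} showed that ADMM is a lifting of GD, in the
sense of lifted Markov chains \cite{CLP} but with some negative entries. They
conjectured that
\begin{equation}
\label{eq:conj}
\RA\le C\sqrt{\RG}
\end{equation}
on every graph. As evidence they estimated the exponent
$\beta=\lim\log\RA/\log\RG$ on the cycle, the torus and the barbell, using a
single penalty parameter, and found $1/2$ each time. For unit weights and a
single penalty they later proved \eqref{eq:conj}, together with a converse
\cite{FB2,FB3}.

The algorithm of \cite{FB1} has $2|\E|$ penalties, one for each end of each
edge. Our goal is to find how far \eqref{eq:conj} can be improved by using all
of them. For Markov chains the square root is a barrier, but the negative
entries keep that theory from applying here. There is also a more serious
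difficulty. The iteration matrix is not normal, and it has as many parameters
as eigenvalues. Exhibiting a slowly moving vector therefore proves nothing
about $\tau_A^\star$, because a precise choice of penalties might still remove
every slow eigenvalue.

We show that such cancellations occur, and that on graphs with no near-bridges
they need many slow modes which are nearly independent. A torus has no room
for these modes, so the square root law survives there. On suitable planar
graphs with a hub it fails completely. Table~\ref{tab} gives the outcome for
the three graphs of \cite{FB1}.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcccc}
Graph & GD & ADMM, one penalty & ADMM, all penalties & $\beta$\\
\hline
Cycle $C_n$ & $\Theta(n^2)$ & $\Theta(n)$ & $\le 3/2$ & $0$\\
Torus $C_n\times C_n$ & $\Theta(n^2)$ & $\Theta(n)$ & $\ge n/\log^Cn$ & $1/2$\\
Barbell of two $K_n$ & $\Theta(n^2)$ & $\Theta(n)$ & $\ge n/\log^Cn$ & $1/2$
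\end{tabular}
\end{ruledtabular}
\caption{Optimal relaxation times for large $n$. The last two columns are
proved here.}
\label{tab}
\end{table}

Section~\ref{sec:related} reviews earlier work. We state the lower bounds in
Section~\ref{sec:lower} and the constructions in Section~\ref{sec:beating},
and we close in Section~\ref{sec:conclusion}. All proofs are deferred to the
Appendix. Throughout, $C$ and $\varepsilon$ are positive constants whose values
may change from line to line.

\section{Related Work and an Open Problem}
\label{sec:related}

The closest results are those of \cite{FB2,FB3}, which give the exact optimal
rate for unit weights and one penalty. The method expresses the spectrum of
ADMM through that of the random walk on $\G$, and this reduction is lost for
general penalties. Teixeira et al.\ \cite{Teixeira} optimize edge-dependent
penalties for a different, strongly convex formulation, under an assumption
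that ties the penalties to the Hessian. We know of no earlier result that
bounds the unrestricted optimum $\RA$ from below for problem
\eqref{eq:problem}.

The lower bounds for ADMM in \cite{Nishihara,Giselsson}, and for general
decentralized methods in \cite{Scaman}, concern the worst objective in a
class. Here the objective is fixed and the penalties may depend on it in any
way. Arguments based on the diameter do not help either. They limit the length
of the transient rather than the asymptotic rate, and the barbell has diameter
three.

In the other direction, penalties defined by a recursion along a tree are known
to give finite termination of closely related splitting methods
\cite{Zhang,Sinha}. Castro and Cox \cite{CastroCox} obtained arbitrarily fast
decay for a string with variable damping. Our example on the cycle adapts this
idea of suppressing reflections. Our second construction, which has linearly
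many short cycles, needs a different mechanism.

Several of our tools are classical. The link between operator splitting and
partial inverses comes from \cite{Spingarn,Eckstein}. Iterations are read as
electrical circuits in \cite{Fettweis,BoydCircuits}, and the synthesis of a
circuit from partial fractions goes back to Foster \cite{Foster}. Perturbation
determinants are treated in \cite{GK}, and the logarithmic bound for
triangular truncation is of the kind proved by Kahan \cite{Kahan}.

\section{Lower Bounds for Arbitrary Penalties}
\label{sec:lower}

We first recall the algorithm. Let $\hat\E$ be the set of pairs $e_i=(e,i)$
with $i\in e$, and let $m=|\hat\E|=2|\E|$. Define
$S\in\mathbb{R}^{m\times|\V|}$ by $(S\vz)_{e_i}=z_i$. Let $Q$ be block
diagonal, with the block
$q_e\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on edge $e$,
so that $L=S^\top QS$. We write $D_{\vv}=\diag(\vv)$. For a relaxation
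parameter $\gamma\in(0,2)$ and penalties $\rho_{e_i}>0$, the iteration matrix
of ADMM is \cite[Theorem~1]{FB1}
\begin{equation}
\label{eq:TA}
T_A=I-\gamma K,\qquad K=A+B-2BA,
\end{equation}
where $A=(I+D_{\vrho}^{-1}Q)^{-1}$ and
$B=S(S^\top D_{\vrho}S)^{-1}S^\top D_{\vrho}$. The infimum $\tau_A^\star$ is
taken over all such $\gamma$ and $\vrho$. The iteration matrix of GD is
$I-\alpha L$.

Let $d_i=\sum_{e\ni i}q_e$, and let $\RW$ be the reciprocal of the smallest
nonzero eigenvalue of $D_{\bm d}^{-1}L$. This is the relaxation time of the
random walk on $\G$, or, up to a constant, that of GD with steps scaled by the
degrees. Since $d_{\max}\le\|L\|\le2d_{\max}$, we have
\begin{equation}
\label{eq:RGRW}
\tfrac12\RW\le\RG\le2(d_{\max}/d_{\min})\RW .
\end{equation}
We compare ADMM with $\RW$, so that undoing an uneven scaling does not count
as a speedup.

Two features of $\G$ enter the first bound. Let $\Omega_{ij}$ be the effective
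resistance for the conductances $q_e$, and put $r_e=q_e\Omega_{ij}$ for
$e=(i,j)$. A bridge has $r_e=1$. If $e$ lies on a cycle of length $k$ whose
other edges are at least as heavy, then $r_e\le1-1/k$. Next, for positive
vertex masses $\vc$, let $\mu_1\le\mu_2\le\dotsb$ be the nonzero eigenvalues
of $D_{\vc}^{-1}L$. The \emph{effective rank} of the Green's function is
\begin{equation}
\label{eq:chi}
\chi=\sup_{\vc}\sum_j\frac{\mu_1}{\mu_j},\qquad 1\le\chi<|\V| .
\end{equation}
It measures how many equally slow modes one can create by placing masses
on~$\G$.

\begin{theorem}[Square Root Law for All Penalties]
\label{th:main}
If $r_e\le1-\eta$ for every edge, with $\eta>0$, then
\begin{equation}
\label{eq:main}
\frac{\sqrt{\RW}}{C\chi^{C}}\le\RA\le C\sqrt{\RW},
\end{equation}
where $C$ depends only on $\eta$. The upper bound holds on every graph, with a
universal constant, for $\gamma=1$ and $\rho_{e_i}=q_e/\sqrt{\RW}$.
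\end{theorem}

The upper bound is the calculation of \cite{FB2} with weights inserted. The new
statement is the lower bound. It is nearly tight whenever $\chi$ is small, and
the next lemma shows that this happens in one and two dimensions. We write
$\vol(o,s)$ for the number of edges that meet the ball of radius $s$
around~$o$.

\begin{lemma}
\label{th:rank}
Let $q_e=1$. Suppose that, for every integer $\ell\ge1$, each ball of radius
$2\ell$ is covered by $a$ balls of radius $\ell-1$. Suppose also that
$\Omega_{oj}\vol(o,2s)\le\Gamma s^2$ whenever $s\ge1/2$ and
$\dist(o,j)\le4s$. Then $\chi\le Ca\Gamma\log|\V|$, with $C$ universal.
\end{lemma}

Dense graphs can have a large effective rank. They obey the square root law for
another reason, namely that their edges have very small resistance.

\begin{theorem}[Dense Graphs]
\label{th:dense}
Let $q_e=1$ and $d_{\min}\ge2$. Suppose that $r_e\le m^{-\nu}$, with $\nu>0$,
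for all edges except possibly one. Then
$\RA\ge\sqrt{\RW}/(C\log^Cm)$, where $C$ depends only on~$\nu$.
\end{theorem}

We now apply these results to two of the test graphs of \cite{FB1}. In both
cases \eqref{eq:RGRW} gives $\RG=\Theta(\RW)$, and $\RW=\Theta(n^2)$.

\paragraph*{\bf Torus.}
Let $\G=C_n\times C_l$ with $3\le l\le n$. Every edge lies on a square, so
$\eta=1/4$. The covering condition holds with a universal $a$, and
$\vol(o,2s)\le Cs\min\{s,l\}$. All effective resistances in the $l\times l$
grid are $O(\log l)$ \cite{Chandra}. Rayleigh monotonicity and the triangle
inequality then give $\Omega_{oj}\le C(1+s/l)\log l$ for $\dist(o,j)\le4s$.
Hence $\Gamma\le C\log l$ and $\chi\le C\log^2n$, and Theorem~\ref{th:main}
yields
\begin{equation}
\label{eq:twosided}
\frac{n}{C\log^Cn}\le\RA\le Cn .
\end{equation}

\paragraph*{\bf Barbell.}
Join two copies of $K_n$ by a bridge. Every other edge has $r_e=2/n$, and
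$m\le2n^2$. For large $n$, Theorem~\ref{th:dense} applies with $\nu=1/3$, and
\eqref{eq:twosided} holds again.

\section{Beating the Square Root}
\label{sec:beating}

The third test graph behaves differently.

\begin{theorem}[Cycle]
\label{th:cycle}
On every cycle, with arbitrary weights, $\tau_A^\star\le1/3$.
\end{theorem}

Thus $\beta=0$ for $C_n$, although $\beta=1/2$ already for $C_n\times C_3$.
The cycle escapes Theorem~\ref{th:main} because $r_e=1-1/n$. This might suggest
that near-bridges are the only obstruction, and that the factor $\chi^C$ in
\eqref{eq:main} is an artifact of the proof. Our last result shows that it is
not.

\begin{theorem}[Constant Rate Despite Short Cycles]
\label{th:flower}
There are a universal $\varepsilon>0$ and arbitrarily large weighted planar
graphs such that
\begin{equation}
r_e\le\tfrac34\ \text{ for all } e,\qquad
\RW\ge|\V|^{\varepsilon},\qquad
\tau_A^\star\le1-\varepsilon .
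\end{equation}
\end{theorem}

Since $\chi<|\V|$, the factor $\chi^C$ in Theorem~\ref{th:main} cannot be
replaced by $\chi^{o(1)}$, or even by $|\V|^{o(1)}$. The graphs consist of a
hub carrying many copies of $K_{2,3}$, each tuned to act as a slow damped
oscillator. The complex frequencies of these oscillators are placed along the
boundary of a thin lens, according to its harmonic measure. With the right
strengths, their coupling through the hub leaves no slow eigenvalue at all.

Both constructions concern the asymptotic rate, which is the quantity computed
in \cite{FB1,FB2,FB3}. They use very uneven penalties, they converge to a
correspondingly uneven weighted average, and they do not remove the transient.
The lower bounds need no such caveat, since $\tau_A^t$ bounds from below the
worst-case relative error after $t$ steps, in every norm.

\section{Conclusion}
\label{sec:conclusion}

We determined the exponent of fully tuned distributed ADMM on the three graphs
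used to support conjecture \eqref{eq:conj}. It is $1/2$ on the torus and the
barbell, where a single penalty is therefore optimal up to logarithms, and it
is $0$ on the cycle. Among graphs with $r_e\le3/4$, the largest possible gain
over the square root law is polynomial in the effective rank, by
Theorems~\ref{th:main} and~\ref{th:flower}.

The exponents in these two theorems are far apart, and we have not tried to
optimize them. We do not know whether the logarithms in \eqref{eq:twosided} are
needed, or whether Theorem~\ref{th:flower} holds with unit weights. The
three-dimensional torus is a natural case that our results leave open.

\appendix

\section{Proof of Main Results}

We first rewrite ADMM in two ways, one for the lower bounds and one for the
constructions. We then prove two counting lemmas, and finally the theorems.

\subsection{ADMM as an Electrical Network}

Fix $\vrho$. Give $\mathbb{R}^{\hat\E}$ the inner product
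$\vx^\top D_{\vrho}\vy$ and $\mathbb{R}^{\E}$ the standard one, and let $*$
denote the adjoint. Orient each edge $e=(i,j)$ and define
\begin{equation}
(\nabla\vx)_e=\sqrt{q_e}\,(x_{e_i}-x_{e_j}),\qquad
\kappa_e=\frac{q_e}{\rho_{e_i}}+\frac{q_e}{\rho_{e_j}},\qquad
c_i=\sum_{e\ni i}\rho_{e_i}.
\end{equation}
Then $A=(I+\nabla^*\nabla)^{-1}$ and $\nabla\nabla^*=\Dk$, and $B$ is the
orthogonal projection onto the range of $S$. Both $A$ and $B$ are self-adjoint
and fix $\vone$. Hence $\tau_A$ is the spectral radius of $T_A$ on
$\vone^\perp=\X_1\oplus\X_2$, where $\X_1$ is the part of $\vone^\perp$ in the
range of $S$, and $\X_2=\ker B$. Subscripts $1$ and $2$ denote components and
restrictions. Since $\G$ is connected, $\nabla_1$ is injective. Put
\begin{equation}
X=(\nabla_1^*\nabla_1)^{-1},\quad
\Pi=\nabla_1X\nabla_1^*,\quad
Y=\nabla_2^*\nabla_1X,\quad
Z=\nabla_2^*(I-\Pi)\nabla_2 .
\end{equation}
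Here $\Pi$ is the orthogonal projection onto the range of $\nabla S$, so
$\Pi_{ee}=r_e$.

\begin{lemma}
\label{th:inverse}
On $\vone^\perp$ the operator $K$ is invertible, and $K^{-1}=I+M$, where
\begin{equation}
M=H+E,\qquad
H=\begin{pmatrix}X&0\\0&Z\end{pmatrix}\succeq0,\qquad
E=\begin{pmatrix}0&-Y^*\\Y&0\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
For $\vv\in\vone^\perp$ let $\vx=A\vv$ and $\vy=\vv-\vx=\nabla^*\nabla\vx$.
Since $K=B(I-A)+(I-B)A$, the vector $\vg=K\vv$ equals $(\vy_1,\vx_2)$, and
$\vv-\vg=(\vx_1,\vy_2)$. The first component of $\vy=\nabla^*\nabla\vx$ gives
$\vx_1=X\vg_1-Y^*\vg_2$. The second then gives $\vy_2=Y\vg_1+Z\vg_2$. Thus
$\vv=(I+M)K\vv$.
\end{proof}

Let $\sigma$ be the larger of $4$ and the spectral radius of $M$, and let
$h=\|H\|$. Each eigenvalue $\lambda$ of $M$ has $\re\lambda\ge0$ and gives the
eigenvalue $1-\gamma/(1+\lambda)$ of $T_A$. Therefore $\tau_A<1$,
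$1-\tau_A\le2/|1+\lambda|$, and
\begin{equation}
\label{eq:sigma}
(1-\tau_A)^{-1}\ge\sigma/4 .
\end{equation}
The eigenvalues of $X$ are the numbers $1/\mu_j$ of \eqref{eq:chi}. Hence
$\tr X\le\chi h$ and
\begin{equation}
\label{eq:normX}
\|X\|=\max_{\vz}\frac{\Var_{\vc}(\vz)}{\vz^\top L\vz},\qquad
\Var_{\vc}(\vz)=\min_{a}\sum_ic_i(z_i-a)^2,
\end{equation}
where $\vz$ is nonconstant. For $\vc=\bm d$ this maximum is $\RW$. Since
$(I-\Pi)\nabla_1=0$, the nonzero eigenvalues of $Z$ are those of
$(I-\Pi)\Dk(I-\Pi)$, and so those of
\begin{equation}
\label{eq:Ztilde}
\tilde Z=\Dk^{1/2}(I-\Pi)\Dk^{1/2},\qquad \tilde Z_{ee}=\kappa_e(1-r_e).
\end{equation}
In particular,
\begin{equation}
\label{eq:rholower}
\rho_{e_i}\ge q_e/\kappa_e\ge(1-r_e)\,q_e/h .
\end{equation}

\begin{lemma}
\label{th:circuit}
If $-x$ is an eigenvalue of $K$ and $x\ne-1$, then there are potentials $z_i$
and currents $J_{ij}=-J_{ji}$ on the edges, not all zero, such that
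\begin{equation}
\label{eq:circuit}
xc_iz_i+\sum_jJ_{ij}=0,\qquad
\big(1+(1+\kappa_e)x\big)J_{ij}=q_e(1+2x)(z_i-z_j).
\end{equation}
\end{lemma}

\begin{proof}
We have $(2B-I)K=B-A$ and $I-A=\nabla^*(I+\Dk)^{-1}\nabla$. So $K\vv=-x\vv$
implies $(1+x)\vv=\nabla^*\vf+(1+2x)S\vz$, where $S\vz=B\vv$ and
$\vf=(I+\Dk)^{-1}\nabla\vv$. In particular $(\vz,\vf)\ne0$. Apply
$S^\top D_{\vrho}$ and $\nabla$ to this identity, and set
$J_{ij}=\sqrt{q_e}f_e$.
\end{proof}

\subsection{Counting Slow Modes}

Let $s_1(P)\ge s_2(P)\ge\dotsb$ be the singular values of $P$, and let $N_P(t)$
count those exceeding $t$. We use the standard inequalities
$N_{P+P'}(t+t')\le N_P(t)+N_{P'}(t')$,
$N_{PP'}(tt')\le N_P(t)+N_{P'}(t')$ and
$|\det(I+P)|\le\prod_j(1+s_j(P))$; see \cite{GK}.

In this subsection we set aside $b\in\{0,1\}$ edges and call the others
\emph{good}. We assume $r_e\le1-\eta$ on good edges, and let $N_\kappa(t)$ be
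the number of good edges with $\kappa_e>t$. Constants depend only on~$\eta$.

\begin{lemma}
\label{th:count}
With $a=\lceil7/\eta\rceil$,
\begin{align}
N_M(t)&\le aN_H(t/a)+2b &&\text{for } t>0,\label{eq:countM}\\
N_\kappa(4t/\eta)&\le(2/\eta)\,N_X(\eta t/64) &&\text{for } t>\sigma.
\label{eq:inertia}
\end{align}
\end{lemma}

\begin{proof}
Compress $I-\Pi$ to the good edges with $\kappa_e>t$. The eigenvalues of the
compression lie in $[0,1]$ and have mean at least $\eta$. So there is a space
$\U_t$ of vectors supported on these edges such that
\begin{equation}
\label{eq:U}
\dim\U_t\ge\tfrac\eta2N_\kappa(t),\qquad
\|(I-\Pi)\vf\|^2\ge\tfrac\eta2\|\vf\|^2\quad\text{for }\vf\in\U_t .
\end{equation}
Testing $\tilde Z$ on $\Dk^{-1/2}\U_t$ gives
$N_\kappa(t)\le(2/\eta)N_Z(\eta t/2)$. Moreover
$\nabla_2\nabla_2^*\preceq\Dk$ and $(\nabla_1X)^*(\nabla_1X)=X$, so
$N_Y(t)\le N_\kappa(t)+b+N_X(t)$. Thus
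$N_M(2t)\le N_H(t)+2N_Y(t)\le(7/\eta)N_H(\eta t/2)+2b$, which proves
\eqref{eq:countM}.

For \eqref{eq:inertia} consider the self-adjoint operator
\begin{equation}
\label{eq:pencil}
\begin{pmatrix}I&0\\0&-I\end{pmatrix}(tI-M)=
\begin{pmatrix}tI-X&Y^*\\Y&Z-tI\end{pmatrix}.
\end{equation}
It is invertible for all $t>\sigma$. Letting $t\to\infty$, we see that it has
exactly $\dim\X_1$ positive eigenvalues throughout this range.

Take $\vx$ in the span of the eigenvectors of $X$ with eigenvalue at most
$\eta t/64$. Take $\vf\in\U_{4t/\eta}$ and let $\vw=\nabla^*\Dk^{-1}\vf$. Then
$\vw\in\vone^\perp$, $\nabla\vw=\vf$ and $\|\vw\|^2\le\eta\|\vf\|^2/(4t)$.
Using $\nabla_2\vw_2=\vf-\nabla_1\vw_1$, \eqref{eq:U} and $t\ge4$, we obtain
\begin{align*}
\langle\vx,(tI-X)\vx\rangle&\ge\tfrac t2\|\vx\|^2,\\
\langle\vw_2,(Z-tI)\vw_2\rangle&=\|(I-\Pi)\vf\|^2-t\|\vw_2\|^2
\ge\tfrac\eta4\|\vf\|^2,\\
|\langle\vw_2,Y\vx\rangle|&=|\langle\vf,\nabla_1X\vx\rangle-
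\langle\vw_1,\vx\rangle|\le\tfrac14\sqrt{\eta t}\,\|\vf\|\|\vx\| .
\end{align*}
Since $\eta t/16<\eta t/8$, the quadratic form of \eqref{eq:pencil} is positive
at $(\vx,\vw_2)$ whenever $(\vx,\vf)\ne0$. Therefore
$\dim\X_1-N_X(\eta t/64)+\dim\U_{4t/\eta}\le\dim\X_1$, and \eqref{eq:inertia}
follows.
\end{proof}

The next lemma is the main step. Let $\lambda_1\ge\lambda_2\ge\dotsb$ be the
eigenvalues of $H$, and let $\Phi(t)$ be the sum of those exceeding $t$. If $h$
is much larger than $\sigma$, then $\Phi(t)$ must grow polynomially as $t$
decreases from $h$ to $\sigma$.

\begin{lemma}
\label{th:growth}
If $\Phi(t_0)\le\Lambda h$ for some $t_0>\sigma$ and $\Lambda\ge1$, then
$h\le C(1+b\log m)\Lambda^Ct_0$.
\end{lemma}

\begin{proof}
Fix $t>\sigma$. Let $P$ be the orthogonal projection onto the span of the right
singular vectors of $M$ with singular value above $t/2$ and the eigenvectors of
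$H$ with eigenvalue above $t$. Its rank is $k\le N_M(t/2)+N_H(t)$. Also
$\tr MP=\tr HP\ge\Phi(t)$, and $M_0=M(I-P)$ has norm at most $t/2$. The
function
\begin{equation}
F(s)=\frac{\det(I-sM)}{\det(I-sM_0)}=\det\big(I-s(I-sM_0)^{-1}MP\big)
\end{equation}
is analytic and has no zeros in $|s|\le1/t$, with $F(0)=1$ and $F'(0)=-\tr MP$.
Carath\'eodory's inequality says that $|g'(0)|\le2t\max\re g$ if $g$ is
analytic on this disc and $g(0)=0$. With $g=\log F$ it gives
\begin{equation}
\label{eq:cara}
\Phi(t)\le2t\sum_{j\le k}\log\big(1+2s_j(M)/t\big).
\end{equation}

In a Schur basis of $M$, the strictly triangular part has Frobenius norm at
most $\sqrt2\|H\|_F\le\sqrt2\tr H=\sqrt2\tr M$. Hence $\|M\|\le3m\sigma$, and
the first $2b$ terms of the sum are $O(\log m)$. At most $N_H(t)$ terms have
$s_j(M)\le t/2$, and each of those is at most $1$. For the remaining terms we
use $\log(1+x)\le\sqrt x$ and the bound
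$s_{2b+j}(M)\le a\lambda_{\lceil j/a\rceil}$, which follows from
\eqref{eq:countM}. For some $C_1\ge1$ we get
\begin{equation}
\Phi(t)\le C_1\sum_{\lambda_j>t/(2a)}\sqrt{t\lambda_j}+C_1bt\log m .
\end{equation}
Put $C_2=4C_1^2$. The eigenvalues above $C_2t$ contribute at most
$\Phi(C_2t)/2$ to the right side. The others satisfy
$\sqrt{t\lambda_j}\le\sqrt{2a}\,\lambda_j$. Since $\Phi(C_2t)\le\Phi(t)$,
\begin{equation}
\tfrac12\Phi(C_2t)\le C_1\sqrt{2a}\,\big[\Phi(t/(2a))-\Phi(C_2t)\big]
+C_1bt\log m .
\end{equation}
If $C_2t<h/(1+b\log m)$, then $\Phi(C_2t)\ge h$ and the last term is at most
$h/4$. In that case $\Phi(t/(2a))\ge(1+\varepsilon)\Phi(C_2t)$, with
$\varepsilon=1/(4C_1\sqrt{2a})$.

Now let $t_j=(2aC_2)^jt_0$. If $t_j<h/(1+b\log m)$, iterating the last
inequality gives $\Lambda h\ge\Phi(t_0)\ge(1+\varepsilon)^jh$. So for the least
$j$ with $(1+\varepsilon)^j>\Lambda$ we must have $h\le(1+b\log m)t_j$.
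\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix any $\gamma$ and $\vrho$, and take $b=0$. By \eqref{eq:rholower} we have
$c_i\ge\eta d_i/h$. Then \eqref{eq:normX} gives $h\ge\|X\|\ge\eta\RW/h$, that
is, $h\ge\sqrt{\eta\RW}$.

Let $t_0=5\sigma/\eta$. Since $\tilde Z\preceq\Dk$, inequality
\eqref{eq:inertia} gives
$N_Z(t)\le N_\kappa(t)\le(2/\eta)N_X(\eta^2t/256)$ for $t\ge t_0$. Therefore
\begin{equation}
\Phi(t_0)=t_0N_H(t_0)+\int_{t_0}^\infty N_H(t)\,dt
\le C\int_0^\infty N_X(t)\,dt=C\tr X\le C\chi h .
\end{equation}
Lemma~\ref{th:growth} yields $h\le C\chi^C\sigma$, and the lower bound follows
from \eqref{eq:sigma}.

For the upper bound take $\gamma=1$ and $\rho_{e_i}=\rho q_e$, where
$\rho=\RW^{-1/2}\le\sqrt2$. Then $\kappa_e=2/\rho$ and $\vc=\rho\bm d$.
Eliminating the currents from \eqref{eq:circuit} shows that every nonzero
eigenvalue $y=1+x$ of $T_A$ satisfies
\begin{equation}
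(2+\rho)y^2-(4+\rho-2\mu)y+2-\mu=0
\end{equation}
for some eigenvalue $\mu\in\{0\}\cup[\rho^2,2]$ of $D_{\bm d}^{-1}L$. For
$\mu=0$ the roots are $1$, which does not occur on $\vone^\perp$, and
$2/(2+\rho)$. The latter also covers solutions with $\vz=0$. Now let $\mu>0$.
Nonreal roots have $|y|^2\le2/(2+\rho)$. Real roots require
$4\mu(2-\mu)\le\rho^2\le\mu$, so $\mu\ge7/4$, and then they are nonnegative
with sum less than $2/3$. In all cases $1-|y|\ge\varepsilon\rho$.

\subsection{Proof of Lemma~\ref{th:rank}}

Normalize $\sum_ic_i=1$, and let $X$ be the corresponding operator. We must
bound $\tr X/\|X\|$. Choose eigenvectors $\vz^k$ for the $\mu_k$, orthonormal
for the form $L$. Then
$1/\mu_k=\frac12\sum_{i,j}c_ic_j(z_i^k-z_j^k)^2$ and
$\sum_k(z_i^k-z_j^k)^2=\Omega_{ij}$. By the triangle inequality, for every
vertex $o$,
\begin{equation}
\label{eq:trace}
\tr X=\tfrac12\sum_{i,j}c_ic_j\Omega_{ij}\le\sum_jc_j\Omega_{oj}.
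\end{equation}
Among all balls of mass at least $1/(2a)$ choose one with the smallest integer
radius $\ell\ge0$, and let $o$ be its center. For $s\ge s_0=\max\{\ell,1/2\}$,
let $\pi(s)$ be the mass at distance at least $2s$ from $o$. The vector
$z_j=\min\{1,(\dist(o,j)/s-1)_+\}$ has $\vz^\top L\vz\le\vol(o,2s)/s^2$ and
$\Var_{\vc}(\vz)\ge\pi(s)/(2a)$. By \eqref{eq:normX} and the hypothesis,
\begin{equation}
\label{eq:shell}
\pi(s)\,\Omega_{oj}\le2a\Gamma\|X\|\qquad\text{whenever }\dist(o,j)\le4s .
\end{equation}
So each shell $2s\le\dist(o,j)<4s$, for $s=s_0,2s_0,4s_0,\dotsc$, contributes
at most $2a\Gamma\|X\|$ to \eqref{eq:trace}. Only $O(\log|\V|)$ shells are
nonempty. If $\ell=0$, they contain every $j\ne o$. If $\ell\ge1$, minimality
and the covering condition give $\pi(\ell)\ge1/2$. By \eqref{eq:shell} the
remaining vertices then contribute at most $4a\Gamma\|X\|$.

\subsection{Proof of Theorem~\ref{th:dense}}

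Since $\RA\ge1$, we may assume that $m$ is large. Set aside the exceptional
edge, or any edge if there is none, and take $b=1$ and $\eta=1/2$. At least
half of the edges at each vertex are good, so \eqref{eq:rholower} gives
$c_i\ge d_i/(4h)$. As before, $h\ge\sqrt{\RW}/2$. By \eqref{eq:sigma} it
suffices to prove $h\le C\ell^C\sigma$, where $\ell=\lceil\log_2m\rceil$.

Let $k\ge4$ be a universal constant, chosen below, and define $p\ge1$ by
$m^{\nu/(2p)}=\ell^k$. Since $m^{1/p}=\ell^{2k/\nu}$, we may assume
$h\ge m^{1/p}\sigma$. We write $\|\cdot\|_p$ for the Schatten norm.

Let $P$ be the coordinate projection onto the good edges. Split $Y=Y'+Y''$,
where $Y''=\nabla_2^*P\Pi\,\nabla_1X$ and $Y'$ has rank at most one. Split
$E=E'+E''$ accordingly. By Jensen's inequality and \eqref{eq:Ztilde},
\begin{equation}
\|\nabla_2^*P\Pi\|_{2p}^{2p}\le\tr(\Pi P\Dk\Pi)^p\le\tr\big(\Pi P\Dk^p\big)
\le m^{-\nu}\sum_{e\text{ good}}\kappa_e^p\le m^{-\nu}2^p\tr Z^p .
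\end{equation}
Since $\|\nabla_1X\|_{2p}^2=\|X\|_p$, H\"older's inequality gives
$\|E''\|_p\le\delta\|H\|_p$, with $\delta=3\ell^{-k}$.

Work in an orthonormal complex basis in which $M$ is upper triangular, and
define $\mathcal T(R)_{ij}=\sgn(j-i)R_{ij}$. Then
\begin{equation}
\label{eq:hilbert}
H=\diag(H)+\mathcal T(E),\qquad E=\diag(E)+\mathcal T(H),
\end{equation}
and all diagonal entries have modulus at most $\sigma$. The map $\mathcal T$
has norm at most $\ell$ for every Schatten norm. Indeed, after padding to size
$2^\ell$, we have $\mathcal T(R)=\frac12\sum_{i=1}^\ell(J_iR_i-R_iJ_i)$. Here
$R_i$ is the block diagonal part of $R$ with blocks of size $2^i$, and the
diagonal matrix $J_i$ is $+1$ on the first half of each block and $-1$ on the
second.

The second identity in \eqref{eq:hilbert} gives $\|E\|\le2\ell h$. As $E'$ has
rank at most two, $\|E'\|_1\le4\ell h+2\delta\|H\|_p$. The first identity now
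gives
\begin{equation}
\|H\|_p\le m^{1/p}\sigma+\ell\|E'\|_1+\ell\delta\|H\|_p
\le5\ell^2h+3\ell\delta\|H\|_p .
\end{equation}
For large $m$ it follows that $\|H\|_p\le10\ell^2h$ and $\|E'\|_1\le5\ell h$.
Thus $\|H-\mathcal T(E')\|\le t_0/2$, where $t_0=2(\sigma+10\ell^3\delta h)$.
Each $\lambda_j>t_0$ is therefore at most $2s_j(\mathcal T(E'))$, and so
$\Phi(t_0)\le10\ell^2h$. By Lemma~\ref{th:growth},
$h\le C\ell^{C_0}(\sigma+\ell^{3-k}h)$, where $C$ and $C_0$ are universal and
do not depend on $k$. With $k=C_0+4$ and $m$ large we obtain
$h\le2C\ell^{C_0}\sigma$.

\subsection{Proof of Theorem~\ref{th:cycle}}

Number the vertices $0,\dotsc,n-1$ modulo $n$. Give both edges at vertex $i$
the penalty $1/\ell_i$ there, where $\ell_0>0$ and
\begin{equation}
\ell_i=\ell_{i-1}+1/q_{(i-1,i)},\qquad 1\le i<n .
\end{equation}
For $\gamma=4/3$ we have $T_A=\frac13I+\frac23U$, with $U=(2B-I)(2A-I)$. The
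matrix $2B-I$ exchanges the two entries at each vertex, and on $e=(i,j)$,
\begin{equation}
\big((2A-I)\vv\big)_{e_i}=v_{e_i}-
\frac{2\ell_i}{\ell_i+\ell_j+1/q_e}\,(v_{e_i}-v_{e_j}).
\end{equation}
In particular, $U$ extends continuously to $\ell_0=0$. Let $v_i^\pm$ be the
entry at $i$ on the edge to $i\pm1$. At $\ell_0=0$ we have
$(U\vv)_0^\pm=v_0^\mp$. For $1\le i<n$ we have $(U\vv)_i^+=v_{i-1}^+$, while
$(U\vv)_i^-$ depends only on $v_i^+$ and $v_{i+1}^-$. In the order
\begin{equation}
(v_0^+,v_0^-),\ v_1^+,\dotsc,v_{n-1}^+,\ v_{n-1}^-,\dotsc,v_1^-,
\end{equation}
the matrix $U$ is block triangular. Its eigenvalues are $1$, $-1$, and $2n-2$
zeros. So $T_A$ has the simple eigenvalue $1$, and all its other eigenvalues
are $\pm1/3$. By continuity, $\tau_A\to1/3$ as $\ell_0\to0$.

\subsection{Proof of Theorem~\ref{th:flower}}

We construct a rational function that is small at the origin but has no zeros
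near it. We then build a graph whose equations \eqref{eq:circuit} reduce to
this function. The graph will have positive weights because the poles are
nearly real and the residues lie in the right half-plane.

\begin{lemma}
\label{th:rational}
There is a universal $\varepsilon_0>0$ with the following property. For every
$0<\theta\le\pi/4$ and every even $n$ there is a rational function
\begin{equation}
\label{eq:G}
G(s)=\frac{(1+s)^{2n}}{\prod_{k=0}^{n-1}(s-p_k)(s-\bar p_k)}
=G(0)+\sum_{k=0}^{n-1}\Big(\frac{a_ks}{s-p_k}+\frac{\bar a_ks}{s-\bar p_k}\Big)
\end{equation}
with $|p_k|\le2$, $0<\arg(-p_k)<\theta$, $a_k\ne0$,
$|\arg a_k|\le\pi/2-\varepsilon_0$, and $0<G(0)\le4(n/2)^{-\theta/(2\pi)}$.
\end{lemma}

\begin{proof}
For $0<u<n$ let $t(u)=\tan^{2\theta/\pi}(\pi u/(2n))$. Put $u_k=k+3/4$ and
$\zeta_k=t(u_k)e^{i\theta}$, and define
\begin{equation}
F(\zeta)=\frac{(1-\zeta)^{2n}}{\prod_k(1-\zeta/\zeta_k)(1-\zeta/\bar\zeta_k)},
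\qquad G(s)=\frac{F(-s/(2+s))}{F(-1)} .
\end{equation}
Then $G(\infty)=1$, and $G$ has the form \eqref{eq:G}. Its poles
$p_k=-2\zeta_k/(1+\zeta_k)$ are simple and lie in the stated region. The
coefficient $a_k$ is the residue of $G(s)/s$ at $p_k$, so
\begin{equation}
\label{eq:residue}
F(-1)(1+\zeta_k)\,a_k=-\frac{(1-\zeta_k)^{2n}}
{\prod_{j\ne k}(1-\zeta_k/\zeta_j)\prod_j(1-\zeta_k/\bar\zeta_j)} .
\end{equation}
The map $\omega\mapsto\omega^{\pi/(2\theta)}$ takes the sector
$|\arg\omega|<\theta$ to a half-plane. Poisson's formula therefore reads
\begin{equation}
\label{eq:poisson}
2n\,\varphi(1)=\int_0^n\big[\varphi(t(u)e^{i\theta})+
\varphi(t(u)e^{-i\theta})\big]\,du .
\end{equation}
It holds for $\varphi$ harmonic in the sector and continuous up to its sides,
with at most logarithmic growth at $0$ and $\infty$.

\emph{The residues.} Fix $k$. Let $y(u)=\log(t(u_k)/t(u))$ and
$\vartheta(u)=-\arg(1-e^{y(u)+2i\theta})$, which decreases from $\pi-2\theta$
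to $0$. Apply \eqref{eq:poisson} to $\varphi(\omega)=-\arg(1-\zeta/\omega)$,
and let $\zeta\to\zeta_k$ from outside the sector. This gives
$-2n\arg(1-\zeta_k)=\pi u_k+\int_0^n\vartheta$. The first product in
\eqref{eq:residue} is real with sign $(-1)^k$. Modulo $2\pi$, the argument of
\eqref{eq:residue} is thus
\begin{equation}
\label{eq:phase}
\frac\pi4+\sum_j\vartheta(u_j)-\int_0^n\vartheta(u)\,du
=\frac\theta2+\int_0^n\saw(u)\,|\vartheta'(u)|\,du .
\end{equation}
Here we integrated by parts, with
$\saw(u)=\#\{j:u_j\le u\}-u+\frac14\in[-\frac12,\frac12]$. Explicitly,
\begin{equation}
|\vartheta'(u)|=\frac{\sin2\theta}{2(\cosh y-\cos2\theta)}\,|y'(u)|,\qquad
|y'(u)|=\frac{2\theta}{n\sin(\pi u/n)} .
\end{equation}
Since $\cosh y-\cos2\theta\ge|\sinh y|\sin2\theta$, on $[\frac18,n-\frac18]$ we
have
\begin{equation}
\big|(\log|\vartheta'|)'\big|\le
\frac{2\theta/\sin2\theta+\pi}{n\sin(\pi u/n)}\le6\pi<20 .
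\end{equation}
So $|\vartheta'|$ varies by a factor of at most $e^5$ on each interval
$|u-u_j|\le1/8$. Consequently, a fraction at least $1/(1+e^5)$ of its integral
comes from points at distance at least $1/16$ from every $u_j$. At those points
$|\saw|\le7/16$. The last integral in \eqref{eq:phase} therefore has modulus at
most $(\pi-2\theta)(\frac12-\varepsilon_0)$, with
$\varepsilon_0=1/(16(1+e^5))$. Finally, $F(-1)>0$ and
$0<\arg(1+\zeta_k)<\theta$, so
$|\arg a_k|\le\theta/2+(\pi-2\theta)(\frac12-\varepsilon_0)
\le\pi/2-\varepsilon_0$.

\emph{The value at zero.} Let $\phi(u)=\log|1+e^{i\theta}/t(u)|$. By
\eqref{eq:poisson}, $\int_0^n\phi=n\log2$. Hence
\begin{equation}
\label{eq:G0}
\tfrac12\log G(0)=\sum_j\Big(\phi(u_j)-\int_j^{j+1}\phi(u)\,du\Big).
\end{equation}
On $[n/2,n)$ the function $\phi$ is monotone with values in $[0,\log2]$, so the
terms with $j\ge n/2$ sum to at most $\log2$. On $(0,n/2]$ the function
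$v=-\log t(u)$ is nonnegative and convex. Also
$\phi=\frac12\log(1+2e^v\cos\theta+e^{2v})$ is convex in $v$, with slope at
least $1/2$ for $v\ge0$. Thus $\phi$ is convex in $u$ there, and
$\phi'(u)\le-\theta/(\pi u)$. For $j<n/2$ we get
\begin{equation}
\phi(u_j)\le\phi(j+\tfrac12)-\frac{\theta}{4\pi(j+1)}
\le\int_j^{j+1}\phi(u)\,du-\frac{\theta}{4\pi(j+1)} .
\end{equation}
Summing in \eqref{eq:G0} gives the bound on $G(0)$.
\end{proof}

\paragraph*{\bf The Target Function.}
Let $\theta$ and $\delta$ be sufficiently small universal constants, and put
\begin{equation}
\psi(x)=12x(1+2x)^2+8x(1+2x).
\end{equation}
Let $P$ be the polynomial part at infinity of $(1+\psi(x))/G(x/\delta)$, and
let $\Psi(x)=G(x/\delta)P(x)$. Since $G(\infty)=1$, we have
$2\sum_k\re a_k\le1$, and so $\sum_k|a_k|\le C$. By \eqref{eq:G}, the
coefficients of $s^{-1},s^{-2},s^{-3}$ in the expansion of $G$ at infinity are
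then bounded uniformly in $n$ and $\theta$. Hence $P=1+\psi+O(\delta)$
coefficientwise, and $P(x)=1+O(\delta)$ for $|x|\le2\delta$. By construction
$\Psi-\psi\to1$ at infinity, so
\begin{equation}
\label{eq:Psi}
\Psi=\psi+g_0+\sum_ky_k,\qquad
y_k(x)=\frac{a_k'\xi_kx}{1+\xi_kx}+\frac{\bar a_k'\bar\xi_kx}{1+\bar\xi_kx},
\end{equation}
where $\xi_k=-1/(\delta p_k)$, $a_k'=a_kP(\delta p_k)$ and $g_0=G(0)P(0)$. For
small $\delta$,
\begin{equation}
\label{eq:data}
|\xi_k|\ge10,\quad |\arg a_k'|\le\frac{\pi-\varepsilon_0}{2},\quad
0<g_0\le2G(0),\quad g_0+2\sum_k\re a_k'=1 .
\end{equation}

\paragraph*{\bf Branches.}
The graph has a hub $w$. A \emph{branch} of type $(q,\kappa)$, with
$\kappa\ge3$, is a path $w,u,v$ with both weights equal to $q$, where $u$ has
no other neighbors, and with
\begin{equation}
\kappa_{wu}=1,\qquad c_u=2q,\qquad \kappa_{uv}=\kappa .
\end{equation}
We may prescribe its penalty at $v$ to be any number at least $q$. Indeed,
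$\kappa_{uv}=\kappa$ then fixes the penalty of $uv$ at $u$ in $(0,q/2]$. Next,
$c_u=2q$ fixes that of $wu$ at $u$ in $[3q/2,2q)$. Finally, $\kappa_{wu}=1$
fixes the penalty at $w$ in $(2q,3q]$.

From now on $|x|<1/4$. With $J=J_{uv}$, equations \eqref{eq:circuit} give
$q(1+2x)z_u=qz_w-J$, and hence
\begin{equation}
\label{eq:branch}
\big(2+(1+\kappa)x\big)J=q\big(z_w-(1+2x)z_v\big),\qquad
J_{wu}=\frac{2qxz_w+J}{1+2x} .
\end{equation}

\paragraph*{\bf Petals.}
A \emph{petal} consists of three branches from $w$ to a new vertex $v$, of types
$(g,3)$, $(g,3)$ and $(q,2\nu-1)$. The mass $c=c_v$ can be any number at least
$2g+q$. By \eqref{eq:branch}, the total current into $v$ is
$b(x)\big(z_w/(1+2x)-z_v\big)$, where
\begin{equation}
b(x)=g+\frac{q(1+2x)}{2(1+\nu x)} .
\end{equation}
This current equals $cxz_v$. Eliminating $z_v$, we find that the petal draws
from $w$ the current
\begin{equation}
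\label{eq:petal}
\Big(\frac{2(2g+q)x}{1+2x}+\frac{y(x)}{(1+2x)^2}\Big)z_w,\qquad
y(x)=\frac{cx\,b(x)}{cx+b(x)} .
\end{equation}
To obtain $y=y_k$, write $a=a_k'$ and $\xi=\xi_k$, and set
\begin{equation}
\begin{gathered}
c=2\re(a\xi),\qquad \mu=\frac{2|\xi|^2\re a}{c},\qquad
\nu=\frac{|\xi|^2}{2\re\xi-\mu},\qquad g_*=\frac{c}{2\re\xi-\mu},\\
g=g_*\frac{\mu-2}{\nu-2},\qquad q=2g_*\frac{\nu-\mu}{\nu-2} .
\end{gathered}
\end{equation}
Then $b(x)=g_*(1+\mu x)/(1+\nu x)$ and
\begin{equation}
\label{eq:pivot}
(1+\nu x)\big(cx+b(x)\big)=g_*(1+\xi x)(1+\bar\xi x),
\end{equation}
so $y=cx(1+\mu x)/\big((1+\xi x)(1+\bar\xi x)\big)=y_k$.

These parameters are admissible. By \eqref{eq:data} and $|\arg\xi|<\theta$,
each of the ratios $\mu/|\xi|$, $\nu/|\xi|$, $g_*/(2\re a)$ and
$c/(2|\xi|\re a)$ equals $1+O(\theta)$. Moreover,
$\nu-\mu=|\xi-\mu|^2/(2\re\xi-\mu)>0$, because $\xi$ is not real. For small
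$\theta$ we thus have
\begin{equation}
\label{eq:admissible}
0<q\le g,\qquad 2\nu-1\ge3,\qquad 2g+q=2g_*\le5\re a\le c .
\end{equation}

\paragraph*{\bf The Graph.}
Attach to $w$ one petal for each $k$, and add the following three pieces.
\begin{enumerate}
\item Two branches of type $(g_0,3)$ from $w$ to a new vertex $o$. When
$z_o=0$, by \eqref{eq:branch} they draw from $w$ the current
$\big(4g_0x/(1+2x)+g_0/(1+2x)^2\big)z_w$.
\item A triangle on $o$ and two new vertices, with unit weights and all
penalties equal to $2$. When $z_o=0$, the potentials of the new vertices
satisfy $(2+4x)z=z'$ and $(2+4x)z'=z$, so they vanish.
\item A triangle $w,u,u'$ with equal weights $q_*$, chosen so that $d_w=4$.
This is possible because the branches contribute at most $5/2$ to $d_w$, by
\eqref{eq:data} and \eqref{eq:admissible}.
\end{enumerate}
In the last triangle, take $0<\omega\le1/2$. Give $wu$ and $wu'$ the penalty
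$(1+1/\omega)q_*$ at $w$ and $(1+\omega)q_*$ at the other end. Give $uu'$ the
penalty $(1-\omega)q_*$ at both ends. The contribution of this triangle to
$c_w$ can be any number at least $6q_*$, while the branches contribute at most
$3(4-2q_*)$. So we can choose $\omega$ to make $c_w=12$. We have
$\kappa_{wu}=\kappa_{wu'}=1$, $c_u=c_{u'}=2q_*$ and $\kappa_{uu'}\le4$.
Equations \eqref{eq:circuit} give $(3+(1+\kappa_{uu'})x)J_{uu'}=0$. Hence
$J_{uu'}=0$, and the triangle draws the current $4q_*xz_w/(1+2x)$.

The graph is simple and planar, with $4n+8$ vertices. Since $q\le g$ in each
petal, every edge lies on a cycle of length at most four whose other edges are
at least as heavy. Thus $r_e\le3/4$. The indicator $\vz$ of the triangle at $o$
has $\vz^\top L\vz=2g_0$ and $\Var_{\bm d}(\vz)\ge2$. Therefore
\begin{equation}
\RW\ge1/g_0\ge\tfrac18(n/2)^{\theta/(2\pi)} .
\end{equation}

\paragraph*{\bf The Spectrum.}
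Let $\Delta(x)$ be the determinant of the square system \eqref{eq:circuit}. Send
the penalties at $o$ of the two branches to infinity. Then $c_o\to\infty$, while
all $\kappa_e$ and all other $c_i$ converge. So $\Delta(x)/c_o\to x\Delta_0(x)$
coefficientwise, where $\Delta_0$ is the determinant of the limiting system
with $z_o=0$ and the equation at $o$ removed.

To compute $\Delta_0$, eliminate all unknowns except $z_w$, as above. Apart
from factors that have no zeros in $|x|<1/4$, the pivots multiply to the
product of \eqref{eq:pivot} over the petals. By \eqref{eq:petal} and
\eqref{eq:Psi}, the remaining equation at $w$ is
\begin{equation}
\Big(12x+\frac{8x}{1+2x}+\frac{g_0+\sum_ky_k(x)}{(1+2x)^2}\Big)z_w
=\frac{\Psi(x)}{(1+2x)^2}\,z_w=0 .
\end{equation}
Up to a factor with no zeros in $|x|<1/4$, the determinant $\Delta_0$
therefore equals
\begin{equation}
\Psi(x)\prod_k(x-\delta p_k)(x-\delta\bar p_k)=(x+\delta)^{2n}P(x),
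\end{equation}
which has no zeros in $|x|<\delta$. By Hurwitz's theorem, for large finite
$c_o$ the polynomial $\Delta$ has exactly one zero in $|x|\le\delta/2$. That
zero is $x=0$, which comes from $\vz=\vone$.

By Lemmas~\ref{th:inverse} and~\ref{th:circuit}, every eigenvalue
$-x=1/(1+\lambda)$ of $K$ on $\vone^\perp$ now has $|x|\ge\delta/2$. Take
$\gamma=1$. Since $\re\lambda\ge0$, the corresponding eigenvalue $1+x$ of $T_A$
satisfies
\begin{equation}
|1+x|^2=\frac{|\lambda|^2}{|1+\lambda|^2}\le1-|x|^2\le1-\frac{\delta^2}{4} .
\end{equation}
Neither $\delta$ nor $\theta$ depends on $n$, so the theorem follows.

\end{document}
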